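# Constant-Factor Rounding for Two-Stage Stochastic Networks with Metric Recourse and Conditionally i.i.d. Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage problems in which indivisible resources are positioned through a network and then moved to meet random demand. Second-stage costs form a metric, and unmet demand is either forbidden or charged a common penalty. The locations of the requests are assumed to be conditionally independent and identically distributed. This includes Poisson demands with arbitrarily correlated random rates. We prove that every fractional plan can be rounded to a random integer plan with the same expected first-stage cost and with an expected recourse cost that is larger by at most an absolute constant factor. The factor does not depend on the metric, the number of locations, the number of resources or the demand distribution, although the value given by our proof is very large. The rounding takes polynomial time and uses no information about the demand.

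## 1 Introduction

We are concerned with the two-stage problem

$$\min\{c^tx+\mathbb{E}\,Q(Tx,D):\ x\in X,\ x\text{ integer}\}.\tag{1}$$

Here $X$ is the set of feasible flows in a network with integer supplies and capacities. The network has a sink, and a finite set $V$ of locations, each joined to the sink by an arc. The vector $Tx\in\mathbb{R}_+^V$ lists the flows on these arcs, which are the amounts of resource placed at the locations. The demand $D=(q_1,\dots,q_m)$ is a random list of unit requests at points of $V$. The recourse function is

$$\begin{aligned}Q(z,D)=\min\ &\sum_{j,v}d(q_j,v)\gamma_{jv}+\pi\sum_j\Big(1-\sum_v\gamma_{jv}\Big)\\ \text{subject to: }&\sum_v\gamma_{jv}\le1,\qquad \sum_j\gamma_{jv}\le z_v,\qquad\gamma\ge0.\end{aligned}\tag{2}$$

We assume that $d$ is a metric on $V$ and that $\pi\in(0,\infty]$. The value $\pi=\infty$ means that every request must be served.

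We call the demand *conditionally i.i.d.* if there is a random pair $(m,p)$, with an arbitrary distribution, given which $q_1,\dots,q_m$ are independent with law $p$.

**Example 1.1** Suppose that the demands at the locations are independent Poisson variables with means $\lambda_v$. Given their total $m$, the requests are independent with law proportional to $\lambda$, so the demand is conditionally i.i.d. It remains so if the vector $\lambda$ is random, with any joint distribution. Thus the assumption covers negative binomial demands, and every scenario model in which a scenario specifies Poisson rates. It also covers a fixed number of independent requests with a common law.

Problem (1) is the basic model for positioning a fleet before orders are known. Its deterministic version is a network flow problem, so integrality costs nothing. Powell, Ruszczyński & Topaloglu (2002) stressed that uncertainty removes this property, and developed separable approximations in order to keep their solutions integer. On closely related test problems, with transportation costs based on Euclidean distance, their integer solutions came very close to the fractional optimum. Their convergence theory, however, covers only separable objectives. This leaves a question that precedes the choice of an algorithm: when locations interact, how much can integrality cost?

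Earlier work falls into three groups. The first consists of general solution methods. The relaxation of (1) can be solved by decomposition (Van Slyke & Wets (1969), Wallace (1986), Higle & Sen (1991)), and integrality can be enforced by branching (Laporte & Louveaux (1993)). These methods give no bound on the integrality gap.

The second group gives constant factors in special cases. With one request and no first-stage cost, (1) is the $k$-median problem, for which Charikar, Guha, Tardos & Shmoys (2002) obtained the first constant factor. Friggstad & Salavatipour (2011) add a cost of moving the facilities. Hajiaghayi, Hu, Li, Li & Saha (2016) treat fault-tolerant $k$-median, in which all requests of a scenario are at the same point. At the other extreme, suppose that the number of i.i.d. requests equals the number of resources and that positioning is free. Placing the resources at an independent sample then gives a factor 2, by the triangle inequality. For recent work on placing vehicles against random riders, see Caragiannis, Kollias, Roghani, Schild & Sinop (2026).

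The third group replaces the metric by a random tree (Fakcharoenphol, Rao & Talwar (2004)), as Dehghani, Ehsani, Hajiaghayi, Liaghat & Seddighin (2017) do for the stochastic $k$-server problem. For (1), this standard argument allows any demand distribution, but loses a factor $O(\log|V|)$. To our knowledge, no constant bound was known for (1), even with independent Poisson demands and free positioning.

In this paper we show that every $x\in X$ can be rounded to a random integer flow $\tilde x\in X$ with

$$\mathbb{E}\,\tilde x=x\qquad\text{and}\qquad\mathbb{E}\,Q(T\tilde x,D)\le C_*\,\mathbb{E}\,Q(Tx,D),$$

where $C_*$ is an absolute constant. One rounding works for all conditionally i.i.d. demands simultaneously. For nonnegative first-stage costs, any method for the relaxation therefore becomes a constant-factor method for (1). The result is qualitative: our $C_*$ is far too large to explain the small gaps seen in experiments, and we do not analyze the separable learning algorithm itself.

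The rounding combines known devices: filtering (Lin & Vitter (1992), Charikar et al. (2002)), nested nets (see Krauthgamer & Lee (2004)), and dependent rounding on a laminar family (Gandhi, Khuller, Parthasarathy & Srinivasan (2006), Charikar & Li (2012), Hajiaghayi et al. (2016)). The new part is the analysis. Rounding misplaces up to one unit per cluster at every scale, and adding these errors naively loses a logarithm. But two nearby, fully used regions holding $2^i$ units each must already absorb demand fluctuations of order $2^{i/2}$. Measured against these fluctuations, the errors form a geometric series. Since rounding changes which regions are fully used, we pass from the fractional to the integer plan in a bounded number of small steps.

Section 2 collects facts about prices, and Section 3 describes the rounding. Section 4 bounds its error. Section 5 deals with isolated groups of requests, where fluctuations give no help, and Section 6 proves the fluctuation inequality. Section 7 combines these results. Section 8 returns to (1) and discusses the assumptions.

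## 2 Prices and Centers

Until Section 8 we take $\pi=\infty$, fix $m\ge1$, and consider only supply vectors $z$ with $z(V)\ge m$. We write $z(A)=\sum_{v\in A}z_v$, and $B(v,t)$ denotes a closed ball. We identify $D$ with its vector of counts, and write $q\in D$ if there is a request at $q$.

A *price function* is a nonnegative 1-Lipschitz function on $V$. Linear programming duality gives

$$Q(z,D)=\max\{\langle f,D-z\rangle:\ f\text{ is a price function}\}.\tag{3}$$

If $f$ is optimal and $f(v)>0$, then every optimal assignment uses all the supply at $v$. The identity $f\wedge f'+f\vee f'=f+f'$ shows that the optimal price functions form a closed lattice, as in Shapley & Shubik (1971). Hence there is a least one, which we call the *least price* for $(z,D)$.

**Lemma 2.1** *Suppose that $D$ and $D'$ have $m$ requests each and agree outside $B(x,R)$. Then their least prices for the same supply satisfy $f'(x)\ge f(x)-2R$.*

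**Proof.** Let $b$ be the minimum of $f-f'$ on $B(x,R)$. It suffices to show that $b\le0$. Suppose that $b>0$, and put $\varphi=(f-b)\vee f'$ and $\psi=f\wedge(f'+b)$. These are price functions with $\varphi+\psi=f+f'$, and $\varphi=f-b$ on the ball. Therefore

$$\langle\varphi,D-z\rangle+\langle\psi,D'-z\rangle-Q(z,D)-Q(z,D')=\langle\varphi-f,D-D'\rangle=0.$$

So $\varphi$ is optimal for $D$, which contradicts the minimality of $f$. $\square$

Let $\rho(v)$ be the least $t$ with $z(B(v,t))\ge1/2$. Scan $V$ in order of nondecreasing $\rho$, and accept $v$ if all previously accepted points are farther than $8\rho(v)$ from it. The accepted points form the set $\mathcal{C}(z)$ of *centers*. The *core* of a center $x$ is the ball $B(x,\rho(x))$, which holds supply at least $1/2$. For distinct centers,

$$d(x,y)>8\max\{\rho(x),\rho(y)\}.\tag{4}$$

Thus cores are disjoint, and $x$ is the unique nearest center to each point of its core.

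Every point $v$ is within $8\rho(v)$ of a center. A request at $v$ receives less than half a unit from distances below $\rho(v)$, so serving it costs at least $\rho(v)/2$. Consequently,

$$\sum_j d(q_j,\mathcal{C}(z))\le16\,Q(z,D).\tag{5}$$

## 3 Rounding on Nested Clusters

Let $\mu$ be the fractional supply vector to be rounded.

**Nested rounding routine**

**Step 0** Compute $\mathcal{C}=\mathcal{C}(\mu)$. Set $N_k=\mathcal{C}$ for all integers $k$ such that $2^k$ is below the smallest positive distance in $V$.

**Step 1** Given $N_k$, let $N_{k+1}$ be a maximal subset of $N_k$ with pairwise distances greater than $2^{k+1}$. Give each $x\in N_k\setminus N_{k+1}$ a *parent* in $N_{k+1}$ within distance $2^{k+1}$, and set $t(x)=2^k$. The center that is never removed has $t(x)=\infty$. For a center $x$, let $a_k(x)$ be the first member of $N_k$ in the sequence consisting of $x$, its parent, and so on.

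**Step 2** For $v\notin\mathcal{C}$, put $e(v)=d(v,\mathcal{C})$, and let $k(v)$ be the least $k$ with $2^k\ge e(v)$. Fix a nearest center $x$, and set $a_k(v)=a_k(x)$ for $k\ge k(v)$. For smaller $k$, $a_k(v)$ is undefined.

**Step 3** For $y\in N_k$, form the *cluster* and its *fringe*,

$$A_k(y)=\{v:a_k(v)=y\},\qquad F_k(y)=\{v\in A_k(y)\setminus\mathcal{C}:k(v)=k\}.$$

Let $\mathcal{L}$ consist of all clusters, fringes and singletons.

**Step 4** Draw a random integer vector $S$, independent of the demand, such that

$$\mathbb{E}S=\mu\qquad\text{and}\qquad\lfloor\mu(A)\rfloor\le S(A)\le\lceil\mu(A)\rceil\quad\text{for all }A\in\mathcal{L}.\tag{6}$$

A cluster of level $k$ is the disjoint union of its fringe and some clusters of level $k-1$. Hence any two members of $\mathcal{L}$ are nested or disjoint. Also $V\in\mathcal{L}$, so $S(V)\ge m$. We implement Step 4 in Section 8. The analysis uses only (6).

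**Theorem 3.1** *There is an absolute constant $C_*$ with the following property. If $S$ satisfies (6), and $D$ consists of $m\le\mu(V)$ i.i.d. requests that are independent of $S$, then*

$$\mathbb{E}\,Q(S,D)\le C_*\,\mathbb{E}\,Q(\mu,D).$$

The proof is completed in Section 7. Summing the distances to successive parents gives $d(x,a_k(x))\le2\cdot2^k$ for a center $x$, and therefore

$$A_k(y)\subseteq B(y,3\cdot2^k).\tag{7}$$

If a cluster of level $k$ contains at least two centers, then each of them has $\rho<2^k$, by (4). Thus *a cluster with at least two centers contains the cores of all its centers.*

Our first lemma says that rounding preserves the supply near a center, provided that the radius is enlarged. Put $\Gamma=2^{20}$.

**Lemma 3.2** *For every $q\in\mathcal{C}$, every $t>0$ and every integer $n$,*

$$\mathbb{E}\big(n-S(B(q,\Gamma t))\big)_+\le\big(n-\mu(B(q,t))\big)_+.$$

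**Proof.** Write $B=B(q,t)$. Let $k_0$ be the least integer with $2^{k_0}\ge t$, and let $k_i=k_0+4i$. Since $q$ is a center, $a_{k_0}$ is defined on $B$. Put $R_i=a_{k_i}(B)$ for $i=0,\dots,4$. The sizes of these sets do not increase with $i$.

By (7), $R_i\subseteq B(q,4\cdot2^{k_i})$, so at most one point of $R_i$ belongs to $N_{k_{i+1}}$. Hence $|R_{i+1}\setminus R_i|\ge|R_4|-1$. A point $y\in R_{i+1}\setminus R_i$ lies in none of $R_0,\dots,R_i$, because $a_k(y)=y$ for $k\le k_{i+1}$. In particular, its core misses $B$, since a point of that core in $B$ would put $y$ in $R_0$. The cluster $A_{k_{i+1}}(y)$ contains both $y$ and a member of $R_i$, so it contains the core of $y$.

Let $U$ be the union of the clusters $A_{k_4}(y)$, $y\in R_4$. It contains $B$ and at least $4(|R_4|-1)$ cores disjoint from $B$. Thus

$$\mu(U)\ge\mu(B)+2(|R_4|-1),\qquad U\subseteq B(q,7\cdot2^{k_4})\subseteq B(q,\Gamma t).$$

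If $|R_4|\ge2$, then $S(U)\ge\mu(U)-|R_4|\ge\mu(B)$ for every outcome. If $|R_4|=1$, then $S(U)$ lies between two consecutive integers, where $(n-\cdot)_+$ is affine. Its mean is $\mu(U)\ge\mu(B)$, and the result follows. $\square$

## 4 The Error of Rounding

For a nonnegative function $w$ on the request locations, let $P_k(w)$ be the largest size of a set of request locations that satisfy $w\ge2^k$ and have pairwise distances greater than $2^k$. Define

$$\Lambda(w)=\sum_{k\in\mathbb{Z}}2^kP_k(w).$$

If $w\le2^bw'$ for an integer $b\ge0$, then $P_k(w)\le P_{k-b}(w')$, and so

$$\Lambda(w)\le2^b\Lambda(w').\tag{8}$$

We want to turn a good price function for $S$ into one for $\mu$. To do so, we keep its values at the requests and let it fall steeply away from them. Put $K=2^{50}$. For a price function $g$, define

$$\hat g(v)=\max_{q\in D}\big(g(q)-K\,d(q,v)\big)_+.$$

This function is $K$-Lipschitz, equals $g$ on $D$, and satisfies

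$$g(v)-\hat g(v)\ge\min\{g(v),\,(K-1)\,d(v,D)\}.\tag{9}$$

**Lemma 4.1** *Suppose that all requests are at points of $\mathcal{C}$. Then, for every outcome of $S$ and every price function $g$,*

$$\langle\hat g,\mu\rangle-\langle g,S\rangle\le2^{45}\Lambda(g).$$

**Proof.** We proceed in four stages.

*Stage 1: Division into clusters.* Call a pair $(y,k)$ with $y\in N_k$ *high* if $g(y)\ge64\cdot2^k$. If $(y,k)$ is high, so is every pair $(x,k-1)$ with $a_k(x)=y$. Consider the high pairs $(y,k)$ for which $(a_{k+1}(y),k+1)$ is not high. Their clusters are disjoint, and we call them *maximal*. For such a pair,

$$g(y)\le130\cdot2^k,\qquad61\cdot2^k\le g\le133\cdot2^k\quad\text{on }A_k(y).\tag{10}$$

A center outside all maximal clusters has $g=0$. Any other point $v$ outside them has $g(v)\le67\cdot2^{k(v)}\le134\,e(v)$. Since $e(v)\le d(v,D)$, (9) gives $\hat g(v)=0$. These points therefore contribute at most zero. It remains to bound, for each maximal cluster $A=A_k(y)$,

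$$E_A=\sum_{v\in A}\big(\hat g(v)\mu_v-g(v)S_v\big)=\sum_{v\in A}g(v)\delta_v-\Delta,$$

where $\delta=\mu-S$ and $\Delta=\sum_{v\in A}(g(v)-\hat g(v))\mu_v$.

*Stage 2: Summation along parents.* For a center $x\in A$, put $\tau(x)=\min\{t(x),2^k\}$. For $x\ne y$, let $x^+$ be its parent and let $A_x=A_l(x)$, where $2^l=t(x)$. Expanding $g(v)$ along the ancestors of $v$ gives

$$\sum_{v\in A}g(v)\delta_v=g(y)\delta(A)+\sum_{x\ne y}\big(g(x)-g(x^+)\big)\delta(A_x)+\sum_x\sum_{2^l\le\tau(x)}\ \sum_{v\in F_l(x)}\big(g(v)-g(x)\big)\delta_v,$$

where $x$ ranges over the centers in $A$. By (6), $|\delta|\le1$ on every cluster. By (6) and (7), the fringe $F=F_l(x)$ contributes at most $3\cdot2^l(2\mu(F)+1)$. Also $2^l\le2e(v)$ on $F$. It follows that

$$\sum_{v\in A}g(v)\delta_v\le136\cdot2^k+8\sum_{x\ne y}\tau(x)+12\sum_{v\in A\setminus\mathcal{C}}e(v)\mu_v.$$

For $v\in A\setminus\mathcal{C}$ we have $e(v)\le2^k$, so (9) and (10) give $g(v)-\hat g(v)\ge61\,e(v)$. The last term is therefore at most $\Delta/5$, and

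$$E_A\le136\cdot2^k+8\sum_{x\ne y}\tau(x)-\tfrac45\Delta.\tag{11}$$

*Stage 3: Centers far from the requests.* Call a center $x\in A$ *busy* if $d(x,D)\le\tau(x)/4$, and *idle* otherwise. Let $x\ne y$ be idle. Its core lies in $A$. Since the requests are at other centers, (4) shows that this core is at distance at least $\tau(x)/8$ from $D$. By (9) and (10), the core contributes at least

$$\min\{24\cdot2^k,\ 2^{45}\tau(x)\}$$

to $\frac45\Delta$. This cancels the term $8\tau(x)$ in (11). If $\tau(x)\ge2^{k-36}$, it also leaves a surplus of at least $16\cdot2^k$.

We claim that

$$E_A\le2^{44}\sum_{x\in A\text{ busy}}\tau(x).\tag{12}$$

If $\hat g$ vanishes on $A$, then $E_A\le0$. If some busy center has $\tau(x)\ge2^{k-36}$, then (12) follows from (11) after the cancellations above.

In the remaining case, take $v\in A$ with $\hat g(v)>0$. By (9) and (10), $d(v,D)\le2^{k-36}$. For each of the nine levels $l=k-36,k-32,\dots,k-4$, the center $a_l(v)$ is therefore defined, and it lies within $4\cdot2^l$ of $D$. It has $\tau\ge2^l$, so it must be idle, which forces $\tau<2^{l+4}$. These nine idle centers are thus distinct from each other and from $y$. Their surpluses add up to at least $144\cdot2^k$ and cancel the first term of (11). This proves (12).

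*Stage 4: Counting busy centers.* Over all maximal clusters, the busy centers with $\tau(x)=2^l$ belong to $N_l$. The requests nearest to them are more than $2^{l-1}$ apart, and have $g\ge2^{l-1}$ by (10). So there are at most $P_{l-1}(g)$ such centers. Summing (12) completes the proof. $\square$

## 5 Isolated Groups of Requests

The quantity $\Lambda(g)$ is too large if $g$ has a high peak over a small, isolated group of requests. We shall remove these peaks and pay for them with Lemma 3.2.

A nonempty set $G$ of requests is *$t$-isolated* if $\operatorname{diam}G\le t/(2\Gamma)$ and every other request is farther than $4t$ from $G$. For a given $t$, distinct $t$-isolated sets are disjoint. Let $q_G$ be the location of the first request in $G$, and let $|G|$ count requests with multiplicity. Define

$$I(z)=\int_0^\infty\sum_{G\ t\text{-isolated}}\big(|G|-z(B(q_G,t))\big)_+\,dt.$$

This is a convex function of $z$.

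**Lemma 5.1** *For every fixed $D$ with requests at points of $\mathcal{C}$, both $I(\mu)$ and $\mathbb{E}\,I(S)$ are at most $2\Gamma\,Q(\mu,D)$.*

**Proof.** Both quantities are bounded by

$$\int_0^\infty\sum_{G\ t\text{-isolated}}\big(|G|-\mu(B(q_G,t/\Gamma))\big)_+\,dt.$$

For $I(\mu)$ this is immediate, and for $\mathbb{E}\,I(S)$ it follows from Lemma 3.2. In an optimal assignment for $(\mu,D)$, the term for $G$ is at most the amount that $G$ receives from outside $B(q_G,t/\Gamma)$. This amount travels farther than $t/(2\Gamma)$. Summing over the disjoint sets $G$ and integrating gives the bound. $\square$

Given $z$ and $D$, with least price $f$, define for $q\in D$

$$u(q)=\max\{d(q,q'):\ q'\in D,\ d(q,q')\le f(q)/100\}.\tag{13}$$

Thus $u(q)$ measures the spread of the requests around $q$ within a region where all supply is used.

**Lemma 5.2** *For every $z$ and $D$ there is a price function $g$ such that $g\le8\Gamma u$ on $D$ and*

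$$\langle g,D-z\rangle\ge\frac{Q(z,D)}{1000}-I(z).$$

**Proof.** Put $h=f/1000$. Over each request $q$ place the tent $(h(q)-d(q,\cdot))_+$, and let $g_1$ be the maximum of these tents. Then $g_1\le h$, with equality on $D$, so $\langle g_1,D-z\rangle\ge Q(z,D)/1000$.

Call $G$ *detached* if $h_G:=h(q_G)$ is positive and $G$ is $h_G$-isolated. Since $h$ is $(1/1000)$-Lipschitz, it varies by less than one percent on a detached set. Two detached sets that meet therefore have comparable heights, and isolation forces them to coincide.

If $G$ is detached and a request $q'\notin G$ is at distance $b$ from $G$, then $b>4h_G$. The tent of $q'$ and the tents of $G$ all have radius less than $b/3$. Hence the tents of $G$ meet no other tent.

For each detached $G$, put $\theta_G=2\Gamma\operatorname{diam}G\le h_G$. Lower all its tents by $h_G-\theta_G$, truncating at zero. Let $g$ be the maximum of the resulting tents. The change made for $G$ reduces $\langle g_1,D-z\rangle$ by at most

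$$(h_G-\theta_G)|G|-\sum_vz_v\min\{h_G-\theta_G,\,(h_G-d(q_G,v))_+\}=\int_{\theta_G}^{h_G}\big(|G|-z(B(q_G,t))\big)\,dt.$$

The set $G$ is $t$-isolated throughout this interval, so the total reduction is at most $I(z)$.

It remains to compare $g$ with $u$. If $q$ belongs to a detached set $G$, then $g(q)\le3\Gamma\operatorname{diam}G$, while $u(q)\ge\frac12\operatorname{diam}G$. If $q$ belongs to no detached set, then $g(q)=h(q)$. Suppose that $h(q)>8\Gamma u(q)$, and let $G$ consist of the requests within $u(q)$ of $q$. Then $\operatorname{diam}G\le h(q)/(4\Gamma)$ and $h(q)/2\le h_G\le2h(q)$. By (13), every other request is farther than $10h(q)$ from $q$, and hence farther than $9h(q)$ from $G$. So $G$ is detached, a contradiction. $\square$

## 6 Fluctuations of the Demand

This section contains our only use of the assumption on the demand. Its result holds for any supply vector.

**Theorem 6.1** *There is an absolute constant $c_1$ with the following property. If $z$ is fixed and $D$ consists of $m\le z(V)$ i.i.d. requests, then the function $u$ in (13) satisfies*

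$$\mathbb{E}\,\Lambda(u)\le c_1\,\mathbb{E}\,Q(z,D).$$

We first construct disjoint balls of geometrically increasing supply. Let $Y_0=\mathcal{C}(z)$. For $x\in Y_i$, let $r_i(x)$ be the distance to the nearest other point of $Y_i$. If $Y_i$ has a single point, set $r_i=\infty$ and stop. Otherwise, scan $Y_i$ in order of nondecreasing $r_i$, and accept $x$ if all previously accepted points are farther than $16r_i(x)$ from it. The accepted points form $Y_{i+1}$.

Each $x\in Y_i$ has a *successor* in $Y_{i+1}$ within $16r_i(x)$, which we take to be $x$ itself if $x$ is accepted. Accepted points satisfy $r_{i+1}(x)>16r_i(x)$. For each $i$, the balls $W_i(x)=B(x,r_i(x)/8)$ are disjoint, and

$$z(W_i(x))\ge2^{i-1}.\tag{14}$$

For $i=0$, this follows from (4). The induction step holds because $W_{i+1}(x)$ contains both $W_i(x)$ and the corresponding ball of the nearest neighbor of $x$ in $Y_i$. In particular, the construction stops.

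Let $f$ be the least price for $(z,D)$. Call a pair $(i,x)$ with $x\in Y_i$ *deep* if $f(x)\ge10r_i(x)$. Let $H_i$ be the sum of $r_i(x)$ over the deep pairs of level $i$.

The next proof tests the demand against disjoint bump functions, as in the classical lower bounds for random matchings (Dudley (1969), Ajtai, Komlós & Tusnády (1984)). Here the test is valid only where supply is exhausted, and that region is random. Lemma 2.1 deals with this difficulty.

**Lemma 6.2** *Under the assumptions of Theorem 6.1, $\mathbb{E}H_i\le800\cdot2^{-i/2}\,\mathbb{E}\,Q(z,D)$.*

**Proof.** We may assume that $|Y_i|\ge2$. We drop the index $i$ from $r$ and $W$, and put $M=2^{i-1}$.

*Stage 1: Local shares of the cost.* Let each point of $Y_i$ choose a nearest neighbor. List the points that chose a given $y$ in order of nondecreasing $r$. Give the first of them the partner $y$, and give each later one its predecessor in the list. The partner $x^*$ of $x$ satisfies

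$$r(x)\le d(x,x^*)\le2r(x),\qquad r(x^*)\le r(x),$$

and each point is the partner of at most two others.

Fix an optimal assignment, and let $\beta_x$ be the cost of its shipments originating in $W(x)$. Then $\sum_x\beta_x\le Q(z,D)$. The functions

$$\varphi_x(v)=\min\{r(x)/4,\ (r(x)/2-d(x,v))_+\}$$

have disjoint supports. Put $Z_x=|\langle\varphi_x,D-z\rangle|$ if $f>0$ on $B(x,3r(x))$, and $Z_x=0$ otherwise. Any signed sum $\varphi$ of the functions $\varphi_x$ of the first kind is 2-Lipschitz, and all supply on its support is used. Thus

$$\langle\varphi,D-z\rangle=\sum_{j,v}\gamma_{jv}\big(\varphi(q_j)-\varphi(v)\big)\le2Q(z,D).$$

With $L_x=Z_x+\beta_x+\beta_{x^*}$, we obtain

$$\sum_xL_x\le5\,Q(z,D).\tag{15}$$

*Stage 2: Resampling near one pair.* Fix $x$ and write $r=r(x)$. The balls $U=B(x,r/4)$ and $U^*=B(x^*,r/4)$ are disjoint. Condition on the set of indices of the requests in $U\cup U^*$, and on the locations of all other requests. Let $n$ and $n^*$ be the numbers of requests in $U$ and $U^*$. Then $n+n^*$ is fixed and $n$ is binomial.

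Suppose that $(i,x)$ is deep for at least one outcome compatible with the conditioning. Since $U\cup U^*\subseteq B(x,9r/4)$, Lemma 2.1 gives $f(x)\ge5.5r$ for *every* compatible outcome. Hence $f>0$ on $B(x,3r)$ for all of them.

The function $\varphi_x$ equals $r/4$ on $U$ and vanishes on $U^*$. So $Z_x=(r/4)|n-b|$ for a constant $b$ determined by the conditioning. All the supply in $W(x)$ is used, and by (14) at least $(M-n)_+$ of it goes to requests outside $U$. That part travels at least $r/8$. The same reasoning applies to $W(x^*)$ and $U^*$. Therefore

$$L_x\ge\frac r8\Big(|n-b|+(M-n)_++(M-n^*)_+\Big).\tag{16}$$

*Stage 3: A binomial estimate.* We show that the bracket in (16) has conditional mean at least $\sqrt M/14$. If $n$ or $n^*$ has mean at most $M/2$, the bracket has mean at least $M/2$, which suffices because $M\ge1/2$.

Otherwise the variance of $n$ satisfies $\sigma^2\ge M/4\ge1/8$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le11\sigma^4$. Hölder's inequality, with all expectations conditional, gives

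$$\mathbb{E}|n-b|\ge\tfrac12\,\mathbb{E}|n-\mathbb{E}n|\ge\frac{\sigma}{2\sqrt{11}}\ge\frac{\sqrt M}{14}.$$

Removing the conditioning, we conclude that

$$r(x)\,\mathbb{P}\{(i,x)\text{ is deep}\}\le112\,M^{-1/2}\,\mathbb{E}L_x.$$

Summing over $x$ and using (15) proves the lemma. $\square$

**Lemma 6.3** *For every $D$,*

$$\Lambda(u)\le640\,Q(z,D)+8000\sum_i2^{i/4}H_i.$$

**Proof.** Fix $t=2^k$. Call $q\in D$ *remote* if $d(q,Y_0)>t/10$. If $q$ is not remote, let $x_0$ be a nearest point of $Y_0$, and let $x_1,x_2,\dots$ be its chain of successors. Let $i(q)$ be the first $i$ with

$$r_i(x_i)>2^{-i/4}\,t/2000.\tag{17}$$

The earlier steps of the chain have total length at most $16\sum_i2^{-i/4}t/2000<t/10$. So $d(q,x_i)\le t/5$ for all $i\le i(q)$. Call $q$ *paid* if it is remote or if the pair $(i(q),x_{i(q)})$ is deep.

We first show that if $q,q'\in D$ satisfy

$$t\le d(q,q')\le\min\{f(q),f(q')\}/20,\tag{18}$$

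then at least one of them is paid. Suppose that neither is remote and that $i=i(q)\le i(q')$. Write $b=d(q,q')$. Their chains pass through distinct points of $Y_i$ that are at most $1.4b$ apart. Hence $r_i(x_i)\le1.4b$, while $f(x_i)\ge19b$. So $(i,x_i)$ is deep.

Now let $P$ be a set attaining $P_k(u)$. By (13), each unpaid $q\in P$ has a companion $q'\in D$ with $t\le d(q,q')\le f(q)/100$. This pair satisfies (18), so the companion is paid.

Two unpaid points of $P$, at distance $b$, must violate the second inequality in (18). Their prices are at least $100t$, so $b>5t$. Both prices are also below $21b$, so their companions are at least $0.58b>t$ apart. Thus either the paid points of $P$ or the companions of the unpaid points form a set of at least $|P|/2$ paid locations with pairwise distances greater than $t$.

The members of this set that are not remote give distinct deep pairs satisfying (17). Consequently,

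$$\tfrac12P_k(u)\le\#\{j:2^k<10\,d(q_j,Y_0)\}+\#\{(i,x)\text{ deep}:2^k<2000\cdot2^{i/4}r_i(x)\}.$$

Multiplying by $2^{k+1}$, summing over $k$ and applying (5) gives the result. $\square$

Theorem 6.1 follows from Lemmas 6.2 and 6.3, because $\sum_i2^{-i/4}$ is finite.

## 7 From Fractional to Integer Supplies

**Proof of Theorem 3.1.** We first reduce to the case in which all requests are at centers of $\mu$. Move each request to a nearest point of $\mathcal{C}$, by a fixed rule. The new requests $D'$ are again i.i.d. By (5) and the triangle inequality,

$$|Q(z,D)-Q(z,D')|\le16\,Q(\mu,D)\qquad\text{for every }z.$$

A bound with constant $C$ for $D'$ therefore gives one with constant $17C+16$ for $D$. From now on the requests are at points of $\mathcal{C}$.

For $s\in[0,1]$, put

$$z_s=(1-s)\mu+sS,\qquad\Phi(s)=\mathbb{E}\,Q(z_s,D).$$

These expectations are finite, since $z_s(V)\ge m$. Let $0<\eta\le s$, and fix outcomes of $S$ and $D$. Let $u$ and $g$ be given by (13) and Lemma 5.2 for the supply $z_s$.

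We have $z_{s-\eta}=(z_s-\eta S)+\eta\mu$, where $z_s-\eta S\ge0$. The function $\hat g/K$ is a price function, and $\hat g\le g$ with equality on $D$. By (3),

$$\begin{aligned}K\,Q(z_{s-\eta},D)&\ge\langle\hat g,D-z_{s-\eta}\rangle\\&\ge\langle g,D-z_s\rangle-\eta\big(\langle\hat g,\mu\rangle-\langle g,S\rangle\big)\\&\ge\frac{Q(z_s,D)}{1000}-I(z_s)-2^{68}\eta\,\Lambda(u).\end{aligned}$$

The last line uses Lemma 5.2, Lemma 4.1, and (8) with $8\Gamma=2^{23}$.

We now take expectations. Conditionally on $D$, Lemma 5.1 and the convexity of $I$ bound the mean of $I(z_s)$. Conditionally on $S$, the vector $z_s$ is fixed and the requests are i.i.d., so Theorem 6.1 bounds the mean of $\Lambda(u)$. We obtain

$$K\,\Phi(s-\eta)\ge\Big(\frac1{1000}-2^{68}c_1\eta\Big)\Phi(s)-2\Gamma\,\Phi(0).$$

Choose $\eta=1/N$, where $N=\lceil2000\cdot2^{68}c_1\rceil$. Then

$$\Phi(s)\le2000K\,\Phi(s-\eta)+4000\Gamma\,\Phi(0).$$

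Applying this for $s=\eta,2\eta,\dots,1$ gives $\Phi(1)\le(2000K+4000\Gamma)^N\,\Phi(0)$. All the constants are absolute. $\square$

## 8 Application to Two-Stage Resource Allocation

### 8.1 First-stage flows and lost demand

Theorem 3.1 asks nothing of $S$ beyond (6). This leaves enough freedom to round the first-stage flow at the same time.

**Theorem 8.1** *Consider problem (1)–(2), with $d$ a metric and $\pi\in(0,\infty]$. For every $x\in X$ there is a random integer flow $\tilde x\in X$ such that $\mathbb{E}\tilde x=x$ and*

$$\mathbb{E}\,Q(T\tilde x,D)\le C_*\,\mathbb{E}\,Q(Tx,D)$$

*for every conditionally i.i.d. demand $D$ independent of $\tilde x$. For rational data, $\tilde x$ can be sampled in expected polynomial time. In particular, if $c\ge0$ and the demand is conditionally i.i.d., the optimal value of (1) is at most $C_*$ times that of its relaxation.*

**Proof.** Put $\mu=Tx$, and suppose first that $\pi=\infty$ and $\mu(V)\ge1$. The distinct nonempty sets in $\mathcal{L}$ form a tree under inclusion, with fewer than $2|V|$ nodes. Steps 0–3 compute it in polynomial time. Insert this tree between the locations and the sink, so that the arc leaving a set $A$ carries the flow $\mu(A)$.

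We round the extended flow by the usual cycle procedure. Node balances are integer, so the arcs with fractional flow, if there are any, contain an undirected cycle. Push flow around it in one of its two directions until some arc becomes integer. Choose the direction at random so that the expected change is zero, and repeat. Integer arcs never change again, so there is at most one step per arc. Every arc ends at the floor or ceiling of its initial flow and keeps its mean. Since capacities are integer, the result gives a flow $\tilde x\in X$, and $S=T\tilde x$ satisfies (6).

Now condition on $(m,p)$. If $m=0$, both sides of the inequality vanish. If $m>\mu(V)$, its right side is infinite. In all other cases Theorem 3.1 applies. When $\mu(V)<1$, only the first two cases occur, and we may round $x$ without the tree.

For finite $\pi$, add a location $o$ and use the metric

$$d'(v,o)=\pi,\qquad d'(v,w)=\min\{d(v,w),2\pi\}\qquad(v,w\in V).$$

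Place an integer supply $b\ge1$ at $o$. Whenever $b\ge m$, the cost of serving all requests in this space equals (2), because a shipment of length $2\pi$ is never preferred to one from $o$. The radii $\rho$, and hence the family $\mathcal{L}$, do not depend on $b$. Round $x$ as above, using the sets $A\cap V$, $A\in\mathcal{L}$. After the supply at $o$ is added back, (6) holds for every $b$ at once. Conditioning on $(m,p)$ and applying Theorem 3.1 with $b\ge m$ proves the inequality.

Finally, $\mathbb{E}\,c^t\tilde x=c^tx$, which gives the last assertion. $\square$

The fractional plan need not be optimal. If $c\ge0$ and a sampling or decomposition method solves the relaxation to within $\epsilon$, then the rounded plan has expected cost at most $C_*(v^*+\epsilon)$, where $v^*$ is the optimal value of (1). Repeating the rounding produces integer plans without any further information about the demand.

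### 8.2 The role of the assumptions

Two standard examples, each with a single request and free positioning, show the limits of any such theorem.

**Example 8.2** The triangle inequality cannot be dropped. Let two units be placed on the vertices of a complete graph with four vertices, and let the request be a uniformly chosen edge. Service costs 0 from an endpoint of that edge and 1 from elsewhere. Half a unit at each vertex gives cost 0. Every integer placement leaves an edge uncovered and has positive cost.

**Example 8.3** The constant is at least 2. Take a star with $n\ge3$ unit edges, a request at a uniformly chosen leaf, and $n-1$ units of resource. Placing $1/(n-1)$ at the hub and $1-1/(n-1)$ at each leaf costs $1/(n-1)$. Every integer placement costs at least $2/n$.

We do not know the best value of $C_*$. We have also not treated penalties that vary between requests, as in the revenue classes of Powell et al. (2002). Finally, our proof needs conditionally i.i.d. demand in Lemma 6.2. It does not decide whether the integrality gap is bounded for every demand distribution.

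## References

Ajtai, M., Komlós, J. & Tusnády, G. (1984), 'On optimal matchings', *Combinatorica* **4**(4), 259–264.

Caragiannis, I., Kollias, K., Roghani, M., Schild, A. & Sinop, A. K. (2026), 'The robotaxi placement problem: Minimizing expected ETA for stochastic demand', arXiv:2605.15745.

Charikar, M., Guha, S., Tardos, É. & Shmoys, D. B. (2002), 'A constant-factor approximation algorithm for the k-median problem', *Journal of Computer and System Sciences* **65**(1), 129–149.

Charikar, M. & Li, S. (2012), A dependent LP-rounding approach for the k-median problem, *in* 'Proceedings of ICALP', pp. 194–205.

Dehghani, S., Ehsani, S., Hajiaghayi, M., Liaghat, V. & Seddighin, S. (2017), 'Stochastic k-server: How should Uber work?', arXiv:1705.05755.

Dudley, R. M. (1969), 'The speed of mean Glivenko–Cantelli convergence', *Annals of Mathematical Statistics* **40**(1), 40–50.

Fakcharoenphol, J., Rao, S. & Talwar, K. (2004), 'A tight bound on approximating arbitrary metrics by tree metrics', *Journal of Computer and System Sciences* **69**(3), 485–497.

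Friggstad, Z. & Salavatipour, M. R. (2011), 'Minimizing movement in mobile facility location problems', *ACM Transactions on Algorithms* **7**(3).

Gandhi, R., Khuller, S., Parthasarathy, S. & Srinivasan, A. (2006), 'Dependent rounding and its applications to approximation algorithms', *Journal of the ACM* **53**(3), 324–360.

Hajiaghayi, M., Hu, W., Li, J., Li, S. & Saha, B. (2016), 'A constant factor approximation algorithm for fault-tolerant k-median', *ACM Transactions on Algorithms* **12**(3).

Higle, J. & Sen, S. (1991), 'Stochastic decomposition: An algorithm for two-stage linear programs with recourse', *Mathematics of Operations Research* **16**(3), 650–669.

Krauthgamer, R. & Lee, J. R. (2004), Navigating nets: Simple algorithms for proximity search, *in* 'Proceedings of SODA', pp. 798–807.

Laporte, G. & Louveaux, F. (1993), 'The integer L-shaped method for stochastic integer programs with complete recourse', *Operations Research Letters* **13**(3), 133–142.

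Lin, J.-H. & Vitter, J. S. (1992), 'Approximation algorithms for geometric median problems', *Information Processing Letters* **44**(5), 245–249.

Powell, W. B., Ruszczyński, A. & Topaloglu, H. (2002), Learning algorithms for separable approximations of stochastic optimization problems, manuscript. Revised version in *Mathematics of Operations Research* **29**(4) (2004), 814–836.

Shapley, L. S. & Shubik, M. (1971), 'The assignment game I: The core', *International Journal of Game Theory* **1**, 111–130.

Van Slyke, R. & Wets, R. (1969), 'L-shaped linear programs with applications to optimal control and stochastic programming', *SIAM Journal on Applied Mathematics* **17**(4), 638–663.

Wallace, S. W. (1986), 'Solving stochastic programs with network recourse', *Networks* **16**, 295–317.
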